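# Targeted Decision-Based Attacks on Rare Noise-Stable Classes: Nearly Tight Gaussian Rates and a Guarantee under Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A targeted decision-based attack starts from one example of the target class and uses predicted labels to move it toward a given input. We ask how close it can get when nothing is assumed about the shape of the decision boundary. The attacker knows the data distribution. The target class has relative entropy at most $K$ with respect to it, and a stateless model usually still recognizes the class under noise of level $\sigma$. For standard Gaussian data in dimension $d$, we show that the minimax squared $\ell_2$-distance with $Q$ queries is

$$\min\Big\{d,\ \frac{K}{\sigma^2}\Big(1+\frac{Kd}{Q}\Big)\Big\}$$

up to a factor $O(\log^3(K/\sigma))$, provided that $K$ lies between a large constant and $d$, and $Q\le e^{K/100}$. Thus a stable class of probability $e^{-K}$ is reached at distance $O(\sqrt K/\sigma)$ with $O(Kd)$ queries. Earlier guarantees for arbitrary classifiers, which use neither an example nor stability, cost $e^{\Omega(K)}$ queries. We also give a polynomial-query attack on finite spaces whose noise is a reversible Markov chain of positive coarse Ricci curvature. This covers product distributions and high-temperature spin systems.

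## I. Introduction

A decision-based attack sees only the label that a model returns. In the targeted version, the attacker holds an input $x^\star$ and wants a nearby point with a prescribed label. Boundary Attack [2] and HopSkipJumpAttack [1] start from an example $x_0$ that already has this label, and move it toward $x^\star$.

Chen, Jordan and Wainwright [1] analyze convergence to a stationary point on a smooth boundary. They leave three issues open. The starting example may lead to a poor local minimum. A defender may widen the boundary by adding an "unknown" label. Finally, the attack works on models such as random forests, where the gradient it is meant to estimate does not exist.

A separate literature gives global guarantees with no assumption on the boundary. For product or Gaussian data, one can move a typical input a short distance into any set of measure $\alpha$ using $\mathrm{poly}(d/\alpha)$ queries [9], [10]. This is of little help when the target is one identity in a biometric system, or the acceptance region of a detector with false positive rate $2^{-100}$. Without a starting example the cost is unavoidable. If the target region is a randomly rotated open cone of Gaussian measure $\alpha<1$, then $Q$ queries find a point in it with probability at most $(Q+1)\alpha$.

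This paper determines what the starting example is worth. We assume only that the model recognizes the target class under random noise. Our contributions are as follows.

- For finite spaces with positively curved reversible noise, we give an attack whose query count does not depend on the rarity of the class. For product data, if the class survives $\sigma^2d$ random coordinate resamplings, the expected Hamming distance is $O(\sqrt{Kd}/\sigma)$ (Theorem 1).
- For Gaussian data, we give a mini-batch update, computed from labels, that has an exact invariant measure for every classifier. With $Q$ queries it reaches squared distance $O(K/\sigma^2+K^2d/(\sigma^2Q))$ with constant probability (Theorems 2 and 3).
- For Gaussian data, large $K\le d$ and $Q\le e^{K/100}$, we prove that both terms are necessary until they reach the trivial bound $d$. The first is optimal up to a constant, and the second up to $O(\log^3(K/\sigma))$ (Theorem 3).

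**Roadmap.** Section II reviews earlier work. Section III sets up the problem and treats finite spaces. Section IV develops the Gaussian algorithm, and Section V gives the minimax rate. Section VI discusses limitations. Proofs are in the Appendix.

## II. Related work

### A. Decision-based attacks

The analyses in [1], [3] concern stationary points of smooth problems. Global guarantees are known when one class is convex [4] or the boundary is nearly flat [5]. Ilyas et al. [6] use the frequency of the target label under noise as a proxy score, and our smoothed score is a version of that idea. Głuch and Urbanke [7] prove query lower bounds from the entropy of decision boundaries.

### B. Computational concentration of measure

Isoperimetry makes adversarial examples inevitable for data produced from a Gaussian vector by a Lipschitz generator [8]. The closest results to ours are the algorithmic forms of such statements. Etesami, Mahloujifar and Mahmoody [9] reach Hamming distance $O(\sqrt{d\log(1/\alpha)})$ in product spaces. Beigi, Etesami, Mahmoody and Najafi [10] reach Euclidean distance $O(\sqrt{\log(1/\alpha)})$ in Gaussian space. Both take time $\mathrm{poly}(d/\alpha)$, and neither needs an example or stability. With these two additions and constant $\sigma$, we reach the Gaussian distance with $O(d\log(1/\alpha))$ queries.

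### C. Sampling and coupling

Vempala and Wibisono [11] sample from nonconvex sets using membership queries, given a warm start, a Poincaré inequality for the set, and a volume growth condition. Our target region may be disconnected, and our chains need not mix on it.

We borrow several devices.

- Coupling a biased chain to a free one is a known route to transport inequalities [12]. We use Ollivier's curvature [13].
- The Gaussian update combines Gaussian auxiliary variables [14], replication of latent variables to raise a density to a power [15], and an autoregressive Gibbs step [16].
- The hard instances adapt the random caps and random hyperplanes of locality-sensitive hashing [17], [18].
- The second lower bound reveals the first violated constraint to keep the posterior log-concave, as in Liu, Peng, Stepin and Tang [19].

## III. A coupling framework

Let $\phi(x)\in[0,1]$ be the probability that a query at $x$ returns the target label. We assume that $\phi$ is measurable and that the model is *stateless*: each answer is drawn independently with this probability. For a deterministic model, $\phi$ is the indicator of the target region $A$.

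The attacker knows the data distribution $\mu$. It receives $x^\star\sim\mu$ and an independent example $x_0\sim\nu$. The class distribution $\nu$ is unknown, but satisfies

$$\mathrm{KL}(\nu\,\|\,\mu)\le K \tag{1}$$

for a known $K\ge1$. Any class of prior probability at least $e^{-K}$ satisfies (1).

The attack follows a noise trajectory from $x_0$ to $x^\star$ and corrects it to retain the target label. The next lemma, a form of the decrease of free energy, explains why the label is retained without any mixing.

**Lemma 1.** *Let $U$ be bounded. Let $Y_0,\dots,Y_N$ be a Markov chain with $Y_0\sim\nu$, each of whose transitions preserves the measure $e^U\mu$. Then*
$$\mathbb E\,U(Y_N)\ge \mathbb E\,U(Y_0)-\mathrm{KL}(\nu\|\mu).$$

To keep the corrections small, we smooth $\phi$ with a *random amount* of noise. One further noise step then changes the expected score very little, from any starting point. Corrections raise the score on average, and the score is bounded, so their total size is limited.

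### A. Positively curved noise

Let $\mathcal X$ be a finite metric space of diameter $D\ge1$ in which distinct points are at distance at least $1$. Let $M$ be a known Markov kernel, reversible for $\mu$, whose steps have length at most $1$.

We assume that $M$ has *curvature* $\kappa\in(0,1]$. This means that for all $x,y$ there is a coupling $\Gamma_{x,y}$ of $M(x,\cdot)$ and $M(y,\cdot)$ with expected distance at most $(1-\kappa)\,\mathrm{dist}(x,y)$.

The stability assumption is that, for a known integer $1\le\tau\le1/\kappa$,

$$\int M^j\phi\,d\nu\ge1-\eta\qquad\text{for }0\le j<\tau. \tag{2}$$

Define $F=\tau^{-1}\sum_{j<\tau}M^j\phi$. Telescoping gives

$$|MF-F|\le1/\tau. \tag{3}$$

One query after a uniformly random number of noise steps is a Bernoulli sample with mean $F(x)$. Let $g(x)$ be the average of $n$ such samples. It is computed when first needed and then stored.

### B. An iterative algorithm

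Given $\delta\in(0,1)$, set

$$\lambda=\frac{2K}{\delta},\quad N=\Big\lceil\frac1\kappa\log\frac{4D^2}{\delta}\Big\rceil,\quad \zeta=\min\Big\{\frac\delta4,\frac1{2\tau}\Big\},\quad n=\Big\lceil\frac{\log(2N+2)}{\zeta^2}\Big\rceil.$$

**Algorithm 1.**

1. Draw $J$ uniformly from $\{0,\dots,\tau-1\}$. Draw a trajectory $Z$ of $M$ conditioned on $Z_0=x_0$ and $Z_{N+J}=x^\star$. If none exists, output $x_0$.
2. Set $Y_0=x_0$. For $k=0,\dots,N+J-1$:
   - Draw $Y_k'$ from $\Gamma_{Y_k,Z_k}$, conditioned on the second coordinate being $Z_{k+1}$.
   - If $k<N$, accept with probability $\min\{1,e^{\lambda(g(Y_k')-g(Y_k))}\}$. If $k\ge N$, always accept.
   - Set $Y_{k+1}=Y_k'$ on acceptance, and $Y_{k+1}=Y_k$ otherwise.
3. Output $y=Y_{N+J}$.

**Theorem 1.** *Under (1), (2) and the stated conditions on $M$, Algorithm 1 makes at most $(N+1)n$ queries and satisfies*
$$\mathbb E\,\phi(y)\ge1-\eta-\delta,\qquad \mathbb E\,\mathrm{dist}(y,x^\star)\le\frac3\kappa\sqrt{\frac{K}{\delta\tau}}.$$

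The proof bounds the rejection rate using (3). Curvature then makes the effect of old rejections decay. See Appendix A.

For a product distribution on $d$ finite coordinates, let $M$ resample one random coordinate, so that $\kappa=1/d$ in Hamming distance. With $\tau=\sigma^2d$ and constant $\delta$, the distance is $O(\sqrt{Kd}/\sigma)$ and the query count is $O(d^3\log^2d)$. The same orders hold for Glauber dynamics with curvature $\Omega(1/d)$, as in high-temperature Ising models [13].

A spectral gap cannot replace curvature. Take the random walk on a 3-regular expander, with $\tau=1$. Let $\nu$ be uniform on a random set $A$ of $\lceil e^{-K}|\mathcal X|\rceil$ vertices. An attack finds a point of $A\setminus\{x_0\}$ with probability at most $2(Q+1)e^{-K}$, while $x_0$ is typically at distance $\Omega(\log|\mathcal X|)$ from $x^\star$.

## IV. A query-efficient algorithm for Gaussian data

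Now let $\mu=\gamma=N(0,I_d)$, and write $|\cdot|$ for the Euclidean norm. Define

$$P_sf(x)=\mathbb E f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\xi\big),\qquad \xi\sim\gamma.$$

For a known $\sigma\in(0,1]$, we assume

$$\int P_s\phi\,d\nu\ge1-\eta\qquad\text{for }0\le s\le\sigma^2/2. \tag{4}$$

The noise in (4) has standard deviation at most $\sigma$ per coordinate.

The results also apply to data $\Psi(x)$ from an $L$-Lipschitz generator, if the attacker has $\Psi$ and the two latent codes. Distances are then multiplied by at most $L$, and (1) and (4) refer to the latent space.

### A. An unbiased gradient estimate

Set $s_0=\sigma^2/4$, $a^2=1/(2s_0)$ and $a_s=(e^{2s}-1)^{-1/2}$, so that $a_s\le a$ for $s\ge s_0$. Define

$$\psi=\frac{1+\phi}2,\qquad F=\frac1{s_0}\int_{s_0}^{2s_0}P_s\psi\,ds\ \in[1/2,1].$$

A *probe* at $y$ is generated as follows. Draw $s$ uniformly from $[s_0,2s_0]$ and $\xi\sim\gamma$, and query $z=e^{-s}y+\sqrt{1-e^{-2s}}\,\xi$. Accept if the answer is the target label, and otherwise accept with probability $1/2$. Repeat until acceptance, and return

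$$V=a_s\xi+\sqrt{a^2-a_s^2}\,\xi',$$

where $\xi'\sim\gamma$ is independent.

A probe costs at most two queries on average. Its density relative to $N(0,a^2I)$ lies in $[1/2,2]$. Since $\nabla P_s\psi(y)=a_s\mathbb E[\psi(z)\xi]$, its mean is exactly $\nabla\log F(y)$. Unlike the estimate in [1], it needs neither a boundary point nor a differentiable model.

### B. An exact mini-batch update

Fix a batch size $B$ and put $\Lambda=1+Ba^2$. For a step size $h\le1/(8\Lambda)$, take independent probes $V_1,\dots,V_B$ at $y$ and an independent $G\sim\gamma$. Update

$$y'=(1-h)y+h\sum_{b=1}^BV_b+v(h)\,G,\qquad v(h)^2=2h-\Lambda h^2. \tag{5}$$

This is a stochastic-gradient Langevin step. It incurs no bias from either discretization or sampling.

**Lemma 2.** *For every $\phi$, update (5) preserves the measure $F^B\gamma$.*

The next lemma bounds its drift with no dependence on $d$.

**Lemma 3.** *Let $u=B\nabla\log F(y)$. Then*
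$$\mathbb E F(y')\ge F(y)+\frac{h|u|^2}{8B}-3a^2h.$$

See Appendix B for both proofs.

### C. Steering toward the input

Most of the randomness in (5) comes from $G$. We choose these vectors so that their accumulated contribution is a multiple of $x^\star$.

Fix $\varepsilon\in(0,1/64]$, and let $m$ be the least integer with $4^{-m}\le\varepsilon$. Run stages $j=m-1,\dots,0$ in this order. Stage $j$ has $\lceil1/h\rceil$ steps of size $h=2^j\varepsilon/\Lambda$. List all the step sizes as $h_0,\dots,h_{N-1}$. They satisfy $\Lambda h_k\le\sqrt\varepsilon\le1/8$. Put $c_k=\prod_{k<i<N}(1-h_i)$ for $-1\le k<N$.

**Algorithm 2.**

1. Draw $s$ uniformly from $[s_0,2s_0]$. Set $\beta_k=e^{-s}c_kv(h_k)$ for $k<N$, $\beta_N=\sqrt{1-e^{-2s}}$, and $\beta=(\sum_{k=0}^N\beta_k^2)^{1/2}$.
2. Draw standard Gaussian vectors $G_0,\dots,G_N$ conditioned on $\sum_k\beta_kG_k=\beta x^\star$.
3. Set $Y_0=x_0$. Obtain $Y_{k+1}$ from $Y_k$ by (5), using $h_k$ and $G_k$.
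4. Output $y=e^{-s}Y_N+\beta_NG_N$.

**Theorem 2.** *Assume $\mu=\gamma$, (1) and (4). Let $\delta\in(0,1)$ and $B=\lceil2K/\delta\rceil$. Algorithm 2 makes at most $24B^2/(\sigma^2\varepsilon)$ queries in expectation. For a universal constant $C$,*
$$\mathbb E\,\phi(y)\ge1-2\eta-\delta,\qquad \mathbb E|y-x^\star|^2\le C\Big(\frac B{\sigma^2}+\varepsilon d\Big).$$

The first term in the distance comes from the drift, and the second from estimation noise. See Appendix C. The algorithm uses $O(d)$ arithmetic operations and scalar Gaussian draws per query.

## V. The minimax rate

Call a pair $(A,\nu)$ *admissible* if (1) and (4) hold with $\mu=\gamma$, $\phi=\mathbf 1_A$ and $\eta=1/20$. Let $R^*=R^*(d,K,\sigma,Q)$ be the infimum of the radii $R$ with the following property. Some randomized adaptive attack makes at most $Q$ queries and, on every admissible pair, returns $y\in A$ with $|y-x^\star|\le R$ with probability at least $2/3$. Computation is unrestricted.

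**Theorem 3.** *There are universal constants $K_0,c,C>0$ such that the following holds. Let $K_0\le K\le d$, $0<\sigma\le1$ and $1\le Q\le e^{K/100}$, and put*
$$\rho=\min\Big\{d,\ \frac K{\sigma^2}\Big(1+\frac{Kd}Q\Big)\Big\}.$$
*Then*
$$c\max\Big\{\frac{\rho}{\log^3(K/\sigma)},\ \min\Big(d,\frac K{\sigma^2}\Big)\Big\}\le (R^*)^2\le C\rho.$$
*The upper bound holds for all $1\le K\le d$ and $Q\ge1$.*

In particular, $R^*=\Theta(\min\{\sqrt d,\sqrt K/\sigma\})$ throughout the range $Kd\le Q\le e^{K/100}$.

Every admissible $A$ has $\gamma(A)\ge e^{-2K}$, by (7) below. By Gaussian concentration it lies within $O(\sqrt K)$ of most inputs. The factor $1/\sigma$ is therefore a cost of limited query access.

Both lower bounds take $A$ to be a sparse union of convex cones, of which the attacker can find only the one containing $x_0$. In the first, this cone is far from $x^\star$. In the second, it has about $K/\sigma$ facets that must be learned. See Appendix D.

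A margin around the target examples can replace the stability assumption.

**Corollary 1.** *Assume $\mu=\gamma$ and (1) with $K\le d$. Suppose that, for a known $r>0$, the ball of radius $r$ around $x_0$ lies in $A$ almost surely. Then $O(Kd)$ queries find a point of $A$ within $O(\sqrt K+K/r)$ of $x^\star$ with probability at least $2/3$.*

## VI. Discussion

For Gaussian data and a noise-stable class, one example reduces the query cost of a targeted attack from exponential to linear in $K$. Local minima and non-differentiability do not obstruct the guarantee. Neither does an "unknown" label or any other stateless defense, as long as the defended model still satisfies (4).

The results have limits. The attacker must know $\mu$, and the guarantees average over $x^\star$ and $x_0$. Optimality is in the worst case over classifiers. Defenses that remember earlier queries are not covered. A logarithmic gap remains in Theorem 3, and we do not claim that Theorem 1 is optimal. We have not run experiments. It would be interesting to know whether a log-Sobolev inequality can replace curvature.

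## Appendix: Proofs

We use the Donsker–Varadhan inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f, \tag{6}$$

and its consequence for an event $E$,

$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2. \tag{7}$$

If $0\le c_0\le\dots\le c_{N-1}\le1$ and $f_k\in[0,1]$, summation by parts gives

$$\sum_{k<N}c_k(f_{k+1}-f_k)\le1. \tag{8}$$

The letters $c,C$ denote positive universal constants that may change from line to line.

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $P$ and $P'$ be the laws of the chain started from $\nu$ and $\mu$. Then $\mathrm{KL}(P\|P')=\mathrm{KL}(\nu\|\mu)$. Invariance gives
$$\mathbb E_{P'}e^{U(Y_0)-U(Y_N)}=\int e^{-U}e^U\,d\mu=1.$$
Apply (6). ∎

*Proof of Theorem 1.* Consider the experiment in which $x^\star$ is drawn from $M^{N+J}(x_0,\cdot)$ instead of $\mu$. By curvature, it differs from the real experiment by at most $D(1-\kappa)^N\le\delta/(4D)$ in total variation. We work in this experiment until the last step. There $Z$ is an unconditioned chain, and $(Y_k',Z_{k+1})$ has law $\Gamma_{Y_k,Z_k}$ given the past.

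**Estimation error.** Let $e$ be the largest value of $|g-F|$ among the at most $N+1$ points where $g$ is evaluated. By Hoeffding's lemma, the error at each new point is conditionally sub-Gaussian with variance proxy $1/(4n)$. Hence
$$\mathbb Ee\le\sqrt{\log(2N+2)/(2n)}\le\zeta.$$

**Success.** We may regard the whole table $g$ as drawn in advance. Given $g$, the first $N$ steps of $Y$ are Metropolis steps preserving $e^{\lambda g}\mu$. Lemma 1 and (2) give $\mathbb Eg(Y_N)\ge1-\eta-K/\lambda$. The remaining steps follow $M$, and $J$ is independent of $Y_N$. Therefore
$$\mathbb E\phi(y)=\mathbb EF(Y_N)\ge1-\eta-\delta/2-\zeta.$$

**Distance.** For $k<N$, let $I_k$ indicate a rejection and let $\Delta_k=(g(Y_k)-g(Y_k'))_+$. The conditional rejection probability is $r_k=1-e^{-\lambda\Delta_k}\le\lambda\Delta_k$. We have
$$F(Y_{k+1})-F(Y_k)\ge F(Y_k')-F(Y_k)+I_k\Delta_k-2e.$$
Moreover $\mathbb EI_k\Delta_k\ge\mathbb Er_k^2/\lambda\ge(\mathbb EI_k)^2/\lambda$. By (3) and $2\zeta\le1/\tau$,
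$$(\mathbb EI_k)^2\le\lambda\big(\mathbb EF(Y_{k+1})-\mathbb EF(Y_k)+2/\tau\big).$$
Put $c_k=(1-\kappa)^{N-1-k}$, so that $\sum_kc_k\le1/\kappa$. By (8) and $\kappa\tau\le1$,
$$\sum_kc_k(\mathbb EI_k)^2\le3\lambda/(\kappa\tau).$$
A rejection changes the new position by at most $1$, so
$$\mathbb E\,\mathrm{dist}(Y_{k+1},Z_{k+1})\le(1-\kappa)\,\mathbb E\,\mathrm{dist}(Y_k,Z_k)+\mathbb EI_k.$$
The last $J$ steps do not increase the expected distance. Since $Y_0=Z_0$, Cauchy–Schwarz yields
$$\mathbb E\,\mathrm{dist}(y,x^\star)\le\sum_kc_k\mathbb EI_k\le\frac1\kappa\sqrt{\frac{6K}{\delta\tau}}.$$

Returning to the real experiment costs at most $\delta/4$ in success probability and $1/4$ in expected distance. The theorem follows because $\sqrt6+1/4<3$ and $\kappa^{-1}\sqrt{K/(\delta\tau)}\ge1$. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Consider the finite measure
$$\gamma(dy)\prod_{b=1}^B\frac{ds_b}{s_0}\,P_{s_b}(y,dz_b)\,\psi(z_b),\qquad s_b\in[s_0,2s_0].$$
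Its $y$-marginal is $F^B\gamma$. Given $y$, the pairs $(s_b,z_b)$ have the law of the accepted draws of $B$ independent probes.

Given these pairs, the factors $\psi(z_b)$ are constant. So $y$ is Gaussian with covariance $I/p$ and mean $\bar y$, where
$$p=1+\sum_ba_{s_b}^2,\qquad \bar y=\frac1p\sum_b\frac{e^{-s_b}z_b}{1-e^{-2s_b}}=y+\frac1p\Big(\sum_ba_{s_b}\xi_b-y\Big).$$
Update (5) therefore reads
$$y'=\bar y+(1-hp)(y-\bar y)+W.$$
Here $W$ collects $G$ and the vectors $\xi_b'$. Given the pairs, it is a centered Gaussian independent of $y$, with variance per coordinate
$$v(h)^2+h^2\sum_b(a^2-a_{s_b}^2)=2h-h^2p=\frac{1-(1-hp)^2}{p}.$$
This step preserves $N(\bar y,I/p)$. It thus preserves the joint measure and its marginal. ∎

For Lemma 3 we need a dimension-free replacement bound, in the style of Lindeberg.

**Lemma 4.** *Let $H$ be twice continuously differentiable with $\|\nabla^2H\|_{\mathrm{HS}}\le L$ everywhere. Let $X\sim N(0,b^2I)$. Let $X'$ have density $f\le2$ relative to the law of $X$, and mean $\bar x$. Then*
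$$|\mathbb EH(X'-\bar x)-\mathbb EH(X)|\le2b^2L.$$

*Proof.* Since $|f-1|\le1$, we have $|\bar x|=|\mathbb E(f(X)-1)X|\le b$. Put
$$\tilde H=H(\cdot-\bar x),\qquad q=\mathbb E\nabla\tilde H(X),\qquad R(x)=\tilde H(x)-\langle q,x\rangle.$$
Apply the Gaussian Poincaré inequality to $R$, and then to each partial derivative of $\tilde H$:
$$\mathrm{Var}\,R(X)\le b^2\,\mathbb E|\nabla\tilde H(X)-q|^2\le b^4L^2.$$
Since $f(X)-1$ is centered,
$$|\mathbb E\tilde H(X')-\mathbb E\tilde H(X)-\langle q,\bar x\rangle|=|\mathbb E(f(X)-1)R(X)|\le b^2L.$$
Taylor's theorem applied to $H(X)=\tilde H(X+\bar x)$ gives
$$|\mathbb EH(X)-\mathbb E\tilde H(X)-\langle q,\bar x\rangle|\le b^2L/2.$$
Combine the two bounds. ∎

*Proof of Lemma 3.* Differentiating the Gaussian kernel gives
$$\nabla P_s\psi=a_s\mathbb E[(\psi(z)-\tfrac34)\xi],\qquad \nabla^2P_s\psi=a_s^2\mathbb E[(\psi(z)-\tfrac34)(\xi\xi^\top-I)].$$
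We have $|\psi-\frac34|\le\frac14$, and $\mathrm{Var}(\xi^\top S\xi)=2\|S\|_{\mathrm{HS}}^2$ for symmetric $S$. Cauchy–Schwarz therefore gives, for $s\ge s_0$,
$$|\nabla P_s\psi|\le a/4,\qquad\|\nabla^2P_s\psi\|_{\mathrm{HS}}\le a^2.$$
The same bounds hold for $F$ and every $P_tF$.

Take $t=-\log(1-h)\le2h$. The identity
$$P_tF-F=2a^2\int_0^t(P_{2s_0+r}\psi-P_{s_0+r}\psi)\,dr$$
implies
$$|P_tF-F|\le2a^2h,\qquad|\nabla P_tF-\nabla F|\le2a^3h. \tag{9}$$

Write
$$y'=(1-h)y+hu+\sum_bh(V_b-\mathbb EV_b)+v(h)G.$$
Replace the $B$ centered terms one at a time by independent $N(0,h^2a^2I)$ vectors. By Lemma 4, $\mathbb EF(y')$ changes in total by at most $2Bh^2a^4\le a^2h/4$. The noise now has variance $2h-h^2=1-e^{-2t}$. With $h'=h/(1-h)\in[h,2h]$, we obtain
$$\mathbb EF(y')\ge P_tF(y+h'u)-a^2h/4.$$

Since $F\ge1/2$, we have $\langle u,\nabla F(y)\rangle\ge|u|^2/(2B)$. By (9) and $Ba^2h\le1/8$,
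$$\langle u,\nabla P_tF(y)\rangle\ge\frac{|u|^2}{2B}-2a^3h|u|\ge\frac{|u|^2}{4B}-4Ba^6h^2\ge\frac{|u|^2}{4B}-\frac{a^2}{16}.$$
The second-order Taylor remainder of $P_tF(y+h'u)$ is at most $a^2h'^2|u|^2/2\le h'|u|^2/(8B)$ in absolute value. Altogether,
$$\mathbb EF(y')\ge F(y)+\frac{h'|u|^2}{8B}-\Big(2+\frac18+\frac14\Big)a^2h.\qquad∎$$

### C. Proof of Theorem 2

The input $x^\star$ is standard Gaussian and independent of $(s,x_0)$. Hence the vectors $G_k$ are i.i.d. standard Gaussian and independent of $(s,x_0)$. So $Y$ is the Markov chain (5), and $Y_N$ is independent of $(s,G_N)$.

**Queries.** We have $N\le\sum_j2\Lambda/(2^j\varepsilon)\le4\Lambda/\varepsilon$ and $\Lambda\le3B/\sigma^2$. Each step uses at most $2B$ queries in expectation.

**Success.** Put $q=2(1-F)\in[0,1]$. Then $\mathbb E\phi(y)=1-\mathbb Eq(Y_N)$, and $\mathbb Eq(x_0)\le\eta$ by (4). Also $q/2\le-\log F\le q$. Lemmas 1 and 2 with $U=B\log F$ give
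$$\tfrac12\mathbb Eq(Y_N)\le\eta+K/B\le\eta+\delta/2.$$

**Distance.** Let $S_k$ be the sum of the probes at step $k$, and let $u_k=B\nabla\log F(Y_k)$ be its conditional mean. Unrolling (5) gives
$$y-x^\star=(\beta-1)x^\star+e^{-s}\Big[c_{-1}x_0+\sum_kc_kh_k(S_k-u_k)+\sum_kc_kh_ku_k\Big]. \tag{10}$$

The product of the factors $1-h_k$ over any stage is at most $1/2$, and $c_kh_k=c_k-c_{k-1}$. So within stage $j$ we have $c_k\le2^{-j}$, $\sum c_kh_k\le2^{-j}$ and $Ba^2h_k\le2^j\varepsilon$. It follows that
$$c_{-1}^2\le\varepsilon,\qquad\omega:=\sum_kc_k^2h_k^2Ba^2\le2\varepsilon.$$
We bound the second moments of the four terms in (10).

1. Summing $c_k^2-c_{k-1}^2=c_k^2(2h_k-h_k^2)$ gives $\beta^2=1-e^{-2s}(c_{-1}^2+\omega)$. The first term contributes at most $9\varepsilon^2d$.
2. Inequality (6) with $f=|x|^2/4$ gives $\mathbb E|x_0|^2\le4K+2d$. The second term contributes at most $\varepsilon(4K+2d)$.
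3. The vectors $S_k-u_k$ are martingale differences with second moment at most $2Ba^2d$. The third term contributes at most $2\omega d\le4\varepsilon d$.
4. Since $\sum_kc_kh_k\le1$, Cauchy–Schwarz, Lemma 3 and (8) give
$$\mathbb E\Big|\sum_kc_kh_ku_k\Big|^2\le\sum_kc_kh_k\mathbb E|u_k|^2\le8B(1+3a^2)\le\frac{56B}{\sigma^2}.$$

As $K\le B$, the claimed bound follows. ∎

### D. Proofs of Theorem 3 and Corollary 1

#### 1) Upper bound

Returning $x_0$ gives $(R^*)^2\le Cd$, because $\nu(A)\ge0.95$ and $\mathbb E|x_0|^2\le6d$.

Next take $\delta=1/20$ and $\varepsilon=480B^2/(\sigma^2Q)$. If $\varepsilon>1/64$, then $\rho\ge cd$ and we are done. Otherwise run Algorithm 2, and abort if it needs more than $Q$ queries. By Markov's inequality, it aborts with probability at most $1/20$. Its squared distance exceeds twenty times its mean with probability at most $1/20$. It therefore succeeds with probability at least $0.85-0.1>2/3$, at squared distance $C(K/\sigma^2+K^2d/(\sigma^2Q))$.

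#### 2) A reduction for the lower bounds

Throughout, $K_0$ is sufficiently large, and hence so is $d$. Put $p=e^{-K/50}$. Let $\bar\Phi$ be the standard normal tail. We use the standard bound
$$-(\log\bar\Phi)'(t)=\mathbb E[Z\mid Z\ge t]\le t+1,\qquad t\ge0,\ Z\sim N(0,1). \tag{11}$$

We will construct a joint law of $x_0$ and a hidden parameter $\Theta$. The parameter defines $A$ as a union of open convex cones. One of them, $A_0$, contains $x_0$. Let $\nu$ be the law of $x_0$ given $\Theta$. Each construction has three properties.

- **(a)** The joint law of $(\Theta,x_0)$ has relative entropy at most $K/10$ with respect to a product measure whose second factor is $\gamma$.
- **(b)** For an independent $\xi\sim\gamma$, the point $x_1=x_0+2\sigma\xi$ lies in $A_0$ with probability at least $1-1/200$.
- **(c)** Given $x_0$ and the vectors defining $A_0$, any fixed point lies in $A\setminus A_0$ with probability at most $p$.

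By the chain rule, (a) gives $\mathbb E\,\mathrm{KL}(\nu\|\gamma)\le K/10$. For $s\le\sigma^2/2$, the noisy point in (4) is a positive multiple of a point on the segment $[x_0,x_1]$. So (b) controls all these noise levels at once. By Markov's inequality, $(A,\nu)$ is admissible with probability at least $0.8$. An attack as in the definition of $R^*$ thus has overall success probability above $0.53$.

Run the same attack with the oracle for $A_0$. By (c), its queries and output avoid $A\setminus A_0$ except with probability $(Q+1)p\le0.01$. Outside this event the two runs coincide. It therefore suffices to show that, with the oracle for $A_0$, every attack finds a point of $A_0$ within distance $R$ with probability at most $1/2$.

To check (b), put $e_1=x_0/|x_0|$ and write $x_1=re_1+2\sigma\xi_\perp$ with $\xi_\perp\perp e_1$. In both constructions the marginal law of $x_0$ is $\gamma$. So, except with probability $1/400$,
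$$r\ge\sqrt d/2,\qquad|\xi_\perp|^2\le2d. \tag{12}$$

#### 3) The distance term

Let $t=b_1\min\{\sqrt K/\sigma,\sqrt d\}$ for a small constant $b_1>0$. Put
$$t'=(1+16\sigma^2)t+81\sigma,\qquad n=\lceil p/\bar\Phi(t)\rceil.$$
Draw $x_0\sim\gamma$ and a uniform index $I\le n$. Draw $w_1,\dots,w_n$ independently from $\gamma$, conditioning $w_I$ on $\langle w_I,e_1\rangle\ge t'$. Let $\Theta=(w_i)_i$ and
$$A=\bigcup_i\{x:\langle w_i,x\rangle>t|x|\}.$$
Let $A_0$ be the cone with index $I$. Property (c) holds since $(n-1)\bar\Phi(t)\le p$.

The density of $(\Theta,x_0)$ relative to independent Gaussians is
$$\frac{\#\{i:\langle w_i,e_1\rangle\ge t'\}}{n\bar\Phi(t')}.$$
By Jensen's inequality and (11), the relative entropy is at most
$$\log\Big(1+\frac1{n\bar\Phi(t')}\Big)\le\log2+\frac K{50}+(t'-t)(t'+1).$$
The last term is at most $C(\sigma t+1)^2\le K/100$ for small $b_1$. This proves (a).

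By Chebyshev's inequality, $|\langle w_I,\xi_\perp\rangle|\le20\sqrt d$ except with probability $1/400$. On this event and (12),
$$\langle w_I,x_1\rangle\ge r(t'-80\sigma)>rt(1+16\sigma^2)\ge t|x_1|.$$
This proves (b).

Finally, $\mathbb E|w_I|^2\le d+t'(t'+1)\le2d$. So with probability at least $0.9$,
$$|w_I|\le5\sqrt d,\qquad\langle w_I,x^\star\rangle\le3|w_I|,\qquad|x^\star|\ge\sqrt d/2.$$
On this event, any $y\in A_0$ within distance $R\le\sqrt d/4$ of $x^\star$ satisfies
$$t\sqrt d/4\le t|y|<\langle w_I,y\rangle\le5\sqrt d\,(3+R).$$
Since $t\ge b_1\sqrt{K_0}\ge120$, this is impossible for $R=t/40$. Hence $(R^*)^2\ge c\min\{d,K/\sigma^2\}$.

#### 4) The query term

For a small constant $b_2>0$, put
$$\ell=\log(K/\sigma),\qquad k=\Big\lfloor\frac{b_2K}{\sigma\ell}\Big\rfloor,\qquad\theta=6\sigma\sqrt{2\log(800k)}.$$
Then $k$ is large, $\theta\le12\sigma\sqrt\ell$, and $k\theta(\theta+1)\le K/100$. In particular $\theta^2\le d/k$.

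Draw $x_0\sim\gamma$. Draw $w_1,\dots,w_k$ independently from $\gamma$, each conditioned on $|\langle w_i,e_1\rangle|\ge\theta$. Form a set $S\subseteq\{\pm1\}^k$ that contains the sign pattern of $(\langle w_i,x_0\rangle)_i$, and contains each other pattern independently with probability $p$. Let $\Theta=((w_i)_i,S)$. Let $A$ be the union of the open cells whose patterns lie in $S$, and let $A_0$ be the cell of $x_0$.

Property (c) is immediate. Compare with the law under which all the vectors are independent Gaussians and every pattern is included independently with probability $p$. The joint density is at most $p^{-1}(2\bar\Phi(\theta))^{-k}$. By (11), its logarithm is at most $K/50+k\theta(\theta+1)$, which gives (a).

On (12), the $i$th sign differs between $x_0$ and $x_1$ only if $|\langle w_i,\xi_\perp\rangle|/|\xi_\perp|\ge\theta/(6\sigma)$. A union bound shows that some sign differs with probability at most $2k/(800k)=1/400$. This gives (b).

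**Side information.** Flip the signs of the $w_i$ so that
$$A_0=\{x:\langle w_i,x\rangle>0\text{ for all }i\}.$$
Given $x_0$, the $w_i$ are now independent Gaussians conditioned on $\langle w_i,e_1\rangle\ge\theta$.

Write $x^\star=x_1^\star e_1+x_2^\star e_2$, with $e_2$ a unit vector orthogonal to $e_1$ and $x_2^\star>0$. Condition on $x_0$, $x^\star$, the attacker's random choices, and the coordinates of all the $w_i$ along $e_1$ and $e_2$. The remaining components $w_i^\perp$ are independent standard Gaussians in dimension $d-2$. Define
$$\mathcal N=\{i:\langle w_i,e_2\rangle\le-1\},\qquad T=\sum_{i\in\mathcal N}w_i=T_1e_1+T_2e_2+T^\perp.$$

**Information gained.** Answer each query $x$ by testing $\langle w_i,x\rangle>0$ for $i=1,2,\dots$ until the first failure, and reveal the outcomes. This determines the label, and there are at most $(k+1)^Q$ transcripts.

After any number of tests, the transcript restricts each $w_i^\perp$ to a convex set $\Omega_i$ and leaves these vectors independent. Let $m_i$ be their conditional means. Inequality (6), applied to a linear function, gives $|m_i|^2\le2\log(1/\gamma(\Omega_i))$. The final transcript has probability $\prod_i\gamma(\Omega_i)$, and its entropy is at most $Q\log(k+1)$. Thus, at the end,
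$$\sum_i\mathbb E|m_i|^2\le2Q\log(k+1).$$
Each $m_i$ is a martingale started at zero, and a single test changes only one of them. Therefore $\mathbb E\langle m_i,m_j\rangle=0$ for $i\ne j$.

A standard Gaussian restricted to a convex set has covariance at most the identity [20]. Let $e$ be the direction of the component of the output $y$ orthogonal to $e_1,e_2$, with $e=0$ if that component vanishes. The transcript determines $e$, so
$$\mathbb E\langle T^\perp,e\rangle^2\le k+\mathbb E\Big|\sum_{i\in\mathcal N}m_i\Big|^2\le k+2Q\log(k+1)=:H^2. \tag{13}$$

**Conclusion.** Remove the conditioning. We have $T_1\ge0$, and $\mathbb ET_1\le k(\theta+1)$ by (11). The size $|\mathcal N|$ is binomial with mean $k\bar\Phi(1)>0.15k$. Together with (13), this shows that with probability at least $3/4$,
$$|\mathcal N|\ge\frac k{10},\quad |x_1^\star|\le3,\quad x_2^\star\ge\frac{3\sqrt d}4,\quad T_1\le10k(\theta+1),\quad|\langle T^\perp,e\rangle|\le4H.$$
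Suppose also that $y\in A_0$ and $|y-x^\star|\le R\le\sqrt d/4$. Since $T_2\le-|\mathcal N|$,
$$0<\langle T,y\rangle\le10k(\theta+1)(3+R)-\frac{k\sqrt d}{20}+4HR.$$
As $\theta^2\le d/k$ and $k,d$ are large, $30(\theta+1)\le\sqrt d/40$. It follows that
$$R^2\ge\frac{c\,d}{(\theta+1)^2+H^2/k^2}\ge\frac{c\,d}{\ell+Q\sigma^2\ell^3/K^2}\ge\frac c{\ell^3}\min\Big\{d,\frac{K^2d}{\sigma^2Q}\Big\}.$$
For smaller $R$, the success probability is at most $1/4$. Combining this with part 3 proves Theorem 3. ∎

#### 5) Proof of Corollary 1

The function $f=\min\{\mathrm{dist}(\cdot,A^c),r\}$ is 1-Lipschitz. Let $x,\xi$ be independent standard Gaussians, and let $z=x\cos\vartheta+\xi\sin\vartheta$. Along this rotation the velocity is a standard Gaussian independent of the position. Jensen's inequality, as in the Maurey–Pisier argument [21], gives
$$\mathbb Ee^{\lambda(f(x)-f(z))}\le e^{\lambda^2\vartheta^2/2}\qquad\text{for all }\lambda.$$
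The event $\{f(x)=r,\ z\notin A\}$ therefore has probability at most $e^{-r^2/(2\vartheta^2)}$.

The noise levels in (4) have $\vartheta\le\pi\sigma/2$. By (7), the error probability under $x\sim\nu$ is at most
$$\frac{2\vartheta^2(K+\log2)}{r^2}\le\frac{\pi^2\sigma^2K}{r^2}.$$
This is at most $1/20$ for $\sigma=\min\{1,r/(15\sqrt K)\}$. Apply the upper bound of Theorem 3 with $Q=\lceil Kd\rceil$. ∎
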